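# Which Reward Models Allow Efficient Online Multi-LLM Selection? A Dichotomy by Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

The C2MAB-V framework of Dai et al. selects large language models (LLMs) online under a long-term budget. It supports three rewards: any model succeeds, the successes add up, or all models succeed. Each is a function of the number of successes. We ask which other such functions can be learned efficiently.

When models are assigned to sub-tasks, we answer this for every reward that is consistent across team sizes. If the reward satisfies a linear recurrence of bounded order, a polynomial-time learner has $\tilde O(\sqrt T)$ regret and cumulative violation, with no approximation factor. Otherwise no polynomial-time learner achieves $T^{1-\beta}$ for any $\beta>0$, unless Clique has a randomized fixed-parameter algorithm.

Under a plain cardinality constraint, every convex reward is tractable. Assuming the randomized Exponential Time Hypothesis, a mixture of any-win rewards is tractable there exactly when the mixture is finite. For the uniform mixture and small pools of models, the best polynomial-time rate is $T\cdot2^{-\Theta(\sqrt{\log T\log\log T})}$.

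## 1 Introduction

A service that calls several LLMs must say what counts as a good outcome. Dai et al. [1] consider Any Win Combination (AWC), Sum Up Combination (SUC) and All In Combination (AIC), and design a separate relaxation for each.

Other tasks suggest other rewards. A project may tolerate two failed modules. A panel may need a correct majority. A user may keep the best of the successful answers. All of these are monotone functions of the number of successes, and all can be learned at the rate $\sqrt T$ with unlimited computation. We determine when polynomial time suffices. Our contributions are the following.

**Efficient Learning for Bounded Order.** We attach one integer to a reward, the order of its shortest linear recurrence. AWC, SUC and AIC have order at most two. One algorithm handles every reward of bounded order and competes with the best randomized policy.

**Dichotomy for Assignments.** For the sub-task assignment setting proposed in [1, Appendix C.1], bounded order is also necessary. No reward in our class has a best polynomial-time exponent strictly between $1/2$ and $1$.

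**Sharp Results for Cardinality Constraints.** When any $N$ models may be chosen, we classify the convex rewards, which include SUC and AIC, and the mixtures of any-win rewards. We also determine how close to linear the loss can be forced to be.

## 2 Related Work and Motivation

### 2.1 Related Work

**Budgeted Bandits and LLM Selection.** Solving an optimistic linear program in each round is standard [2, 3], and we use this method unchanged. Work following [1] treats contexts [4], varying demand [5] and adaptive cascades [6], each for a fixed form of reward. To our knowledge, the tractable rewards have not been classified.

**Stochastic Combinatorial Optimization.** Li and Deshpande [7] approximate a utility by a short sum of complex exponentials and then call an exact-weight algorithm. Lemma 1 builds on their idea. Its new part is a stability bound that is uniform in $N$, even when roots collide or are unbounded.

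De [8] gives a scheme for Bernoulli chance-constrained knapsack that is quasi-polynomial in $1/\varepsilon$. It uses the moment matching of [9], which [10] sharpens by Fourier analysis. Lemma 2 is a variant of these arguments. Liu [11] gives approximation schemes for top-$k$ sums, with lower bounds inherited from hard constraint families. In our lower bounds the constraints are easy, and the hardness comes from the reward.

**Tools for Lower Bounds.** Encoding Clique by a quadratic objective in fixed dimension is known from norm maximization [12]. Step 1 of Appendix B.2 is the classical strong Lefschetz property in two variables [13]. Gandikota, Ghazi and Grigorescu [14] prove NP-hardness of Moments Subset Sum with numbers of polynomially many bits. We need $o(n)$ bits for $n$ variables, so our construction is different. Recurrences also appear in dichotomies for exact counting with symmetric functions [15].

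### 2.2 Motivation

The analysis in [1] appeals to monotonicity, Lipschitz continuity and submodularity. These properties do not determine whether the optimum can be approached efficiently. Suppose each successful answer has an independent uniform quality in $[0,1]$ and the user keeps the best. Then $w$ successes are worth $w/(w+1)$. This reward has all three properties, yet it is intractable.

| Reward for $w$ successes out of $N$ | Order | Assignments |
|---|---|---|
| AIC: $\mathbb I\{w=N\}$ | $1$ | tractable |
| AWC: $\mathbb I\{w\ge1\}$, and SUC: $w/N$ | $\le2$ | tractable |
| At most $j$ failures, $j$ fixed | $\le j+1$ | tractable |
| Majority | $\lceil N/2\rceil$ | intractable |
| Best answer: $w/(w+1)$ | unbounded | intractable |

## 3 Problem Formulation

**Action Spaces.** There are $K$ base arms, and each action $S\in\mathcal S$ contains $N$ of them.

- In the *cardinality* setting, the arms are LLMs and every $N$-subset is an action.
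- In the *assignment* setting, the arms are the edges of a given bipartite graph between $N$ sub-tasks and a set of LLMs. An action is a matching that covers all sub-tasks.

**Count Rewards.** Arm $k$ succeeds with unknown probability $\mu_k$, independently of the other arms. Let $W_S$ be the number of successes in $S$. A *count reward* is a family of nondecreasing functions $g_N:\{0,\dots,N\}\to[0,1]\cap\mathbb Q$, computable in time polynomial in $N$. We set $r(S;\mu)=\mathbb E\,g_N(W_S)$.

The family is *nested* if there is a constant $C$ such that for all $N\le N'$,
$$g_{N'}(w+s)=\kappa\,g_N(w)+\kappa'\qquad(0\le w\le N)\tag{1}$$
for some $s\in\{0,\dots,N'-N\}$, $\kappa\in[(N')^{-C},1]$ and $\kappa'\in\mathbb Q$. Thus a small task is a large task with some outcomes fixed. Every reward in the table is nested, as is every reward that does not depend on $N$.

**Order of a Reward.** The *order* of $g_N$ is the least $d$ for which some nonzero vector $(q_0,\dots,q_d)$ satisfies
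$$\sum_{i=0}^d q_i\,g_N(w+i)=0\qquad(0\le w\le N-d).$$
Either end coefficient may vanish. Counting equations shows that the order is at most $\lfloor N/2\rfloor+1$.

For example, $\mathbb I\{w\ge j\}$ has order $\min(j,N-j)+1$. Its windows of length $d+1$ are step vectors, and they span $\mathbb R^{d+1}$ exactly when $d\le\min(j,N-j)$.

**Online Learning Protocol.** In round $t$ the learner plays $S_t$. For each $k\in S_t$ it observes the outcome and pays a cost $y_{t,k}\in[0,1]$ with unknown mean $c_k$. Rounds are i.i.d. This is the case of [1] in which every selected model is queried. Write $c(S)=\sum_{k\in S}c_k$, and assume that some action has $c(S)\le\rho$, the budget.

**Regret and Violation.** Let OPT be the largest expected reward of a distribution on $\mathcal S$ with expected cost at most $\rho$. Define
$$R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_t r(S_t;\mu),\qquad V(T)=\Big[\frac1T\sum_t\sum_{k\in S_t}y_{t,k}-\rho\Big]^+,$$
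and $\mathrm{Loss}(T)=\max\{R(T),\,T\,\mathbb EV(T)\}$.

A reward is *tractable* if, for some $\beta>0$, a learner has $\mathrm{Loss}(T)\le\mathrm{poly}(K)\,T^{1-\beta}$ on every instance. The learner may be randomized and may know $T$. Its running time must be polynomial in $K$, $T$ and the bit length of the numbers it reads.

**Complexity Hypotheses.** The *Clique hypothesis* says that no randomized algorithm detects a $\chi$-clique in an $n$-vertex graph in time $f(\chi)n^{O(1)}$. It follows from the randomized Exponential Time Hypothesis (rETH), which says that 3-SAT on $n$ variables needs randomized time $2^{\Omega(n)}$ [18, 19]. Throughout, $\log$ has base two.

## 4 Algorithm Design

An *$\varepsilon$-menu* for $(\mu,c)$ is a list of actions that contains, for every $S\in\mathcal S$, an action $S'$ with
$$|r(S';\mu)-r(S;\mu)|\le\varepsilon,\qquad c(S')\le c(S)+\varepsilon.$$
The menu replaces the three relaxations of [1].

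**Algorithm 1.** In each round $t$:

1. Compute upper bounds $\bar\mu$ on the success probabilities and lower bounds $\underline c$ on the costs.
2. Compute an $\varepsilon$-menu for $(\bar\mu,\underline c)$, with failure probability at most $1/(KT)$.
3. By linear programming, find a distribution $\pi_t$ on the menu that maximizes $\mathbb E\,r(S;\bar\mu)$ subject to $\mathbb E\,\underline c(S)\le\rho+\varepsilon$. If none exists, use any action.
4. Play $S_t\sim\pi_t$ and update the empirical means.

### 4.1 Confidence Bounds

If arm $k$ has been played $n_{t,k}$ times, its radius is $\varrho_{t,k}=\sqrt{\ln(2KT)/n_{t,k}}$, which is infinite for an unplayed arm. We add the radius to the empirical success rate and subtract it from the empirical cost. Both values are clipped to $[0,1]$ and rounded outward to multiples of $1/T$.

### 4.2 Menu Construction

The following lemmas hold for both action spaces. They are proved in Appendix A.

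**Lemma 1.** Fix $d$. If $g_N$ has order at most $d$, an $\varepsilon$-menu can be computed in randomized time polynomial in the input size and $1/\varepsilon$.

**Lemma 2.** Let $b$ be sufficiently large and $K\le2^{\sqrt b}$. For every count reward, a $2^{-b}$-menu can be computed in randomized time $2^{O(b^2/\log b)}$ times a polynomial in the input size.

## 5 Performance Analysis

The proofs are in Appendices A–C. All lower bounds hold even if the learner is told $\mu$ and $c$, and even against the weaker benchmark of the best single action within budget.

**Theorem 1 (Regret and Violation Bound).** For every count reward and both action spaces, Algorithm 1 satisfies
$$\mathrm{Loss}(T)\le\varepsilon T+O\big(\sqrt{NKT\ln(2KT)}\big).$$
If the order of $g_N$ is bounded, the algorithm runs in polynomial time with $\varepsilon=1/T$.

**Remark 1.** For AWC, [1] bounds only the $(1-1/e)$-approximate regret. Taking the menu to be all of $\mathcal S$ gives the rate $\sqrt T$ for every count reward. The obstacles below are therefore purely computational.

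**Theorem 2 (Dichotomy for Assignments).** Assume the Clique hypothesis. A nested count reward is tractable in the assignment setting if and only if its order is bounded.

**Remark 2.** For a single sequence $g(0),g(1),\dots$, the criterion says that $\sum_w g(w)z^w$ is a rational function. Indeed, the spaces of recurrences of a given length shrink as $N$ grows. If none of them is zero, their intersection is nonzero.

For a probability measure $\nu$ on $(0,1]$, define
$$g_\nu(w)=\int\big(1-(1-z)^w\big)\,d\nu(z).$$
This is AWC for a user who accepts each successful answer with probability $z\sim\nu$. The point mass at $1$ gives AWC itself, and the uniform measure gives $w/(w+1)$.

**Theorem 3 (Cardinality Constraint).** In the cardinality setting:

(a) If every $g_N$ is convex, a polynomial-time learner has loss $O(\sqrt{NKT\ln(2KT)})$.

(b) Under rETH, a count reward of the form $g_\nu$ is tractable if and only if $\nu$ has finite support.

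**Remark 3.** The two action spaces have different boundaries. The reward $1/(N-w+1)$ is convex and nested. Its order is unbounded because Hilbert matrices are nonsingular. So it is tractable under a cardinality constraint and intractable for assignments.

**Theorem 4 (Optimal Polynomial-Time Rate).** Consider large $T$ and instances with $K\le\log^2T$ whose costs and budget have $O(\log T)$ bits. Put $\Lambda=\sqrt{\log T\log\log T}$.

(a) For every count reward and both action spaces, a learner with total running time $O(T^2)$ has loss at most $T\,2^{-\Omega(\Lambda)}$.

(b) Assume rETH, and take $g(w)=w/(w+1)$ in the cardinality setting. For every $a\ge1$ there is a $C$ such that no learner with total running time $T^a$ guarantees loss at most $T\,2^{-C\Lambda}$ for all large $T$.

## 6 Conclusion

The three rewards of C2MAB-V all satisfy short linear recurrences. For assignments, this property characterizes the tractable nested rewards.

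The results are asymptotic, and we report no experiments. The exponent in Lemma 1 grows with the order and has not been optimized. Theorem 3 covers two families of rewards, and a full classification for the cardinality constraint remains open.

## Appendix A. Proofs of the Upper Bounds

A *form* is a homogeneous polynomial in $x,y$. Its norm $\|P\|$ is the sum of the moduli of its coefficients. Define a linear functional on forms of degree $N$ by $\mathcal L[x^wy^{N-w}]=g_N(w)$, and put $\lambda_\mu=\mu x+(1-\mu)y$. Then
$$r(S;\mu)=\mathcal L[G_S],\qquad G_S=\prod_{k\in S}\lambda_{\mu_k},\qquad|\mathcal L[P]|\le\|P\|.$$
A recurrence of order $d$ is a nonzero form $Q$ of degree $d$ with $\mathcal L[QA]=0$ for every form $A$ of degree $N-d$.

**Exact Sums.** Give each arm a label in $\{0,\dots,M\}^s$. In randomized time $(KM)^{O(s)}$ we can list one action for each attainable sum of labels.

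To do so, encode the labels as integers in base $NM+1$. For the cardinality constraint, use dynamic programming. For assignments, add dummy sub-tasks joined to every LLM by edges of weight zero. A perfect matching of prescribed weight can then be found in randomized time polynomial in the graph size and the largest weight [16]. Repetition reduces the failure probability.

We always include the label coordinate $\lfloor Nc_k/\varepsilon\rfloor$. Equal label sums then imply that the costs differ by at most $\varepsilon$.

### A.1 Proof of Lemma 1

Let $d$ be the exact order. We may assume $d\ge1$, since order zero means $g_N=0$.

**Step 1: Separate the roots.** For complex $|\theta|\le1$, associate the form $x-\theta y$ with the point $(\theta,1)$, and the form $y-\theta x$ with the point $(1,\theta)$. Up to a scalar, $Q$ is a product of $d$ such forms, and we normalize the scalar to one.

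Fix a small rational $\delta\le1/4$. Move the $d$ parameters by $O_d(\delta)$ to distinct points of $\delta\mathbb Z[\mathrm i]$ of modulus at most $1-\delta$. Call the resulting forms $\ell_j$ and their points $\omega_j$. Then $\ell_j(\omega_j)=0$ and
$$\|\ell_1\cdots\ell_d-Q\|=O_d(\delta).$$
For $i\ne j$, the value $\ell_i(\omega_j)$ is $\theta_j-\theta_i$ or $1-\theta_i\theta_j$. Its modulus therefore lies in $[\delta,2]$.

**Step 2: Divide stably.** If $P$ has degree $e\ge1$ and $|\theta|\le1$, then
$$P=P(\theta,1)\,y^e+(x-\theta y)P',\qquad\|P'\|\le e\|P\|,$$
as one checks on monomials. The same holds with $x$ and $y$ exchanged. Dividing $P=G_S-G_{S'}$ successively by $\ell_1,\dots,\ell_d$ gives
$$P=\sum_{i=1}^d b_iM_i\,\ell_1\cdots\ell_{i-1}+\ell_1\cdots\ell_d\,P_d,\qquad\|P_d\|\le2N^d.$$
Here $M_i$ is a power of $x$ or of $y$, with $M_i(\omega_i)=1$.

Evaluating at $\omega_1,\dots,\omega_d$ gives a triangular system for the $b_i$. Its entries have modulus at most $2^d$, and its diagonal entries have modulus at least $\delta^d$. Put $E=\max_j|P(\omega_j)|$ and $B_j=E+2^d\sum_{i\le j}|b_i|$. Then
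$$B_j\le\big(1+(2/\delta)^d\big)B_{j-1}\le\delta^{-2d}B_{j-1}.$$
Since $\mathcal L[QP_d]=0$, we obtain
$$|r(S;\mu)-r(S';\mu)|\le\delta^{-2d^2}E+O_d(\delta N^d).$$
Choose $\delta=\Theta_d(\varepsilon/N^d)$ so that the last term is at most $\varepsilon/2$. It remains to ensure that $E\le\xi:=\varepsilon\delta^{2d^2}/2$.

**Step 3: Define the labels.** Each number $\lambda_{\mu_k}(\omega_j)$ lies in the unit disc. Approximate it within $\xi/(2N)$ by
$$\exp\big(-(u_{kj}+\mathrm i\,u'_{kj})\,\xi/(8N)\big),$$
where $u_{kj},u'_{kj}$ are nonnegative integers of size $\mathrm{poly}(N/\xi)$. Use these $2d$ integers as label coordinates.

All factors have modulus at most one, so the approximation changes each $G_S(\omega_j)$ by at most $\xi/2$. Equal label sums therefore give $E\le\xi$, and the exact-sum list is an $\varepsilon$-menu.

The roots need not be computed. There are only $\delta^{-O(d)}$ possible tuples $(\omega_1,\dots,\omega_d)$, and we take the union of their lists. ∎

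### A.2 Proof of Lemma 2

Put $q_k=\min(\mu_k,1-\mu_k)$, $\theta=b^{-1/8}$ and $H=\lceil12b/\theta^3\rceil$. Choose $J=O(b/\log b)$ with $J\le b$ and $(2\theta)^J\le2^{-4b}$. Call arm $k$ *heavy* if $q_k>\theta$, and *high* if $\mu_k>1/2$.

For each set $\mathcal H$ of at most $H$ heavy arms, compute the exact-sum list with these label coordinates:

- the indicators of being in $\mathcal H$, being heavy and being high;
- the numbers $\lfloor2^{5b}q_k^j\rfloor$ for $j\le J$, in separate coordinates for high arms and for the other arms.

There are $2^{O(b^{15/8})}$ sets $\mathcal H$, so the total time is as claimed.

Given $S$, let $\mathcal H$ be its set of heavy arms if there are at most $H$ of them, and let $\mathcal H$ be empty otherwise. Let $S'$ have the same label sums. We compare the characteristic functions of $W_S$ and $W_{S'}$ at $t$.

Put $u=e^{\mathrm it}-1$. A high arm contributes the factor $e^{\mathrm it}(1+q_k\bar u)$, and any other arm contributes $1+q_ku$. Both have squared modulus $1-q_k(1-q_k)|u|^2$.

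If there are more than $H$ heavy arms and $|u|>\theta$, both characteristic functions have modulus at most $e^{-H\theta^3/4}\le2^{-4b}$.

Otherwise, either $|u|\le\theta$, or the two actions have the same heavy arms and we remove those common factors. In both cases every remaining arm has $q_k|u|\le2\theta$. The factors $e^{\mathrm it}$ agree in number. Expanding the remaining logarithms to degree $J$ shows that their sums differ by at most
$$2N(2\theta)^J+4N\,2^{J-5b}\le6N\,2^{-4b}.$$
The exponential is 1-Lipschitz on the left half-plane, so the characteristic functions differ by at most this amount.

By Fourier inversion, each point probability differs by at most $6N2^{-4b}$. Hence the rewards differ by at most $6N(N+1)2^{-4b}\le2^{-b}$. ∎

### A.3 Proofs of Theorems 1, 3(a) and 4(a)

**Theorem 1.** By Hoeffding's inequality and a union bound, the confidence bounds and the menu of round $t$ are valid except with probability $2/(KT)$. Suppose they are valid.

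The function $r(S;\cdot)$ is multilinear, with partial derivatives in $[0,1]$. Replace each action of an optimal distribution by its representative in the menu. This gives a feasible point of the linear program, with value at least $\mathrm{OPT}-\varepsilon$.

Put $w_{t,k}=\min(1,2\varrho_{t,k}+1/T)$. The conditional expected regret and the conditional expected overspending in round $t$ are then each at most
$$\varepsilon+\mathbb E_{S\sim\pi_t}\sum_{k\in S}w_{t,k}.$$
By Cauchy–Schwarz, on every sample path,
$$\sum_t\sum_{k\in S_t}w_{t,k}\le\min(K,NT)+N+4\sqrt{NKT\ln(2KT)}.$$
Invalid rounds contribute $O(1)$ in expectation. The realized costs minus their conditional means form a martingale, whose final value has expected modulus at most $N\sqrt T\le\sqrt{NKT}$. Summing proves the bound. Lemma 1 gives the running time.

**Theorem 4(a).** Use Lemma 2 with $b=\lfloor c_0\Lambda\rfloor$ for a small constant $c_0$. For large $T$ we have $K\le2^{\sqrt b}$, and each round takes time $O(T)$. Theorem 1 applies with $\varepsilon=2^{-b}$.

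**Theorem 3(a).** Sort the arms by $\bar\mu$ and write an action as $i_1<\dots<i_N$. These vectors are closed under coordinatewise minimum and maximum. Equivalently, the sets $\{(a,j):j\le i_a\}$ form an explicitly described family closed under intersection and union.

Each mixed second derivative of the expected reward is an average of second differences of $g_N$, and so is nonnegative. Thus the reward is supermodular on this family, while the cost is modular. Submodular minimization over such families takes polynomial time [17]. We can therefore maximize $r(S;\bar\mu)-\tau\,\underline c(S)$ exactly for any rational $\tau\ge0$.

This is a separation oracle for the two-variable dual of the linear program over all of $\mathcal S$. The ellipsoid method [17] then finds an optimal distribution in polynomial time. The proof of Theorem 1 applies with $\varepsilon=0$. ∎

## Appendix B. Proof of Theorem 2

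Theorem 1 gives the tractable direction. We prove the converse.

### B.1 From Learning to Search

Consider an instance with deterministic rational costs in which some actions are called *good*. It has *gap $\gamma$* if, for some number $v$:

- every action has $r(S)-c(S)\le v+\gamma$;
- every action that is not good has $r(S)-c(S)\le v-10\gamma$;
- some action $S^*$ has $r(S^*)-c(S^*)\ge v-\gamma$.

**Lemma 3.** Suppose a learner has loss at most $\gamma T$ on an instance with gap $\gamma$, for every feasible budget. Then $O(N/\gamma)$ simulated runs play a good action with probability at least $1/2$.

*Proof.* Run the learner for each $\rho\in\gamma\mathbb Z\cap[0,N+\gamma]$, stopping it at its time bound. One of these budgets lies in $[c(S^*),c(S^*)+\gamma)$.

In that run, the expected average reward is at least $r(S^*)-\gamma$, and the expected average cost is at most $\rho+\gamma$. So a uniformly random round has expected $r-c$ at least $v-4\gamma$. If its action is good with probability $p$, then
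$$p(v+\gamma)+(1-p)(v-10\gamma)\ge v-4\gamma,$$
which gives $p\ge6/11$. The margin over $1/2$ absorbs the error from simulating rational probabilities with finitely many coin flips. ∎

For a tractable reward, a horizon $T=\mathrm{poly}(K/\gamma)$ suffices.

### B.2 The Reduction

Suppose the order is unbounded. We reduce from Multicolored Clique, which is fixed-parameter equivalent to Clique [19]. There are $\chi\ge3$ vertex classes, each labeled $1,\dots,n$, and we seek a clique with one vertex in each class. We may assume that every two classes are joined by an edge.

Put $m=\chi+\binom\chi2$, $L=\chi(\chi-1)$ and $h=L+1$. Find $N$ such that $g_N$ has order greater than $mh$. Then $N>mh$. In Steps 1–3, constants depend only on $g$ and $\chi$, and can be computed by search.

**Step 1: Large order gives a nondegenerate bilinear form.** For $0\le i\le h$, put
$$\psi_i(\mu)=\mathcal L\big[x^iy^{h-i}\lambda_\mu^{N-h}\big].$$
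As $\mu$ varies, the forms $\lambda_\mu^{N-h}$ span all forms of degree $N-h$. A linear dependence among the $\psi_i$ would thus be a recurrence of order $h$, and there is none. So the Wronskian of these polynomials is not identically zero. Choose a rational $\mu_0\in(0,1)$ where it is nonzero.

With $u=x-y$, the derivative $\psi_i^{(a)}(\mu_0)$ for $0\le a\le h$ equals
$$\frac{(N-h)!}{(N-h-a)!}\;\mathcal L\big[x^iy^{h-i}\cdot u^a\lambda_{\mu_0}^{h-a}\cdot\lambda_{\mu_0}^{N-2h}\big].$$
Hence $(f,f')\mapsto\mathcal L[ff'\lambda_{\mu_0}^{N-2h}]$ is nondegenerate on forms of degree $h$.

Choose distinct rationals $\mu_1,\dots,\mu_h\in(0,1)$ close to $\mu_0$, and put $P=\prod_{a=1}^h\lambda_{\mu_a}$. By continuity,
$$\langle f,f'\rangle=\mathcal L\big[ff'P^{m-2}\lambda_{\mu_0}^{N-mh}\big]$$
is also nondegenerate.

**Step 2: Find independent interaction directions.** Take $m$ *bundles* of $h$ arms each, and $N-mh$ further arms of probability $\mu_0$. Give bundle $i$ the probabilities $(\mu_1,\dots,\mu_h)+v_i$, where $v_i\in\mathbb R^h$. Let $F(v_1,\dots,v_m)$ be the expected value of $g_N$.

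At the origin, the matrix of mixed derivatives between any two distinct bundles is
$$H_{ab}=\big\langle uP/\lambda_{\mu_a},\;uP/\lambda_{\mu_b}\big\rangle.$$
The $h$ forms $uP/\lambda_{\mu_a}$ are linearly independent because the $\mu_a$ are distinct. They span a hyperplane in a nondegenerate space of dimension $h+1$. So $H$ has rank at least $h-1=L$.

Diagonalize $H$ by rational congruence and rescale. This gives rational vectors $e_1,\dots,e_L$ with $e_a^\top He_b=0$ for $a\ne b$, and with $\beta_a=e_a^\top He_a$ satisfying $|\beta_a|\ge1$.

Put $\varphi(v)=F(v,0,\dots,0)-F(0)$. Taylor expansion gives
$$F=F(0)+\sum_i\varphi(v_i)+\sum_{i<j}v_i^\top Hv_j+O\big(\max_i\|v_i\|^3\big).\tag{2}$$

**Step 3: Encode the clique.** Each class gets a bundle whose *options* are its vertices. Each pair of classes gets a bundle whose options are the edges between them. A *link* joins the bundle of a class to the bundle of a pair containing that class. There are $L$ links, and link $a$ uses the direction $e_a$.

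On link $a$, let $s_a$ be the label of the vertex chosen by the class bundle. Let $t_a$ be the label of the corresponding endpoint of the edge chosen by the pair bundle. The choices describe a clique exactly when $s_a=t_a$ for all $a$.

Let $\delta=\delta_0/n^3$. Give a vertex option the vector $\delta\sum_as_ae_a$, and an edge option the vector $\delta\sum_a\operatorname{sign}(\beta_a)t_ae_a$. Each sum runs over the links at that bundle. Every direction is used by exactly two bundles, so
$$\sum_{i<j}v_i^\top Hv_j=\delta^2\sum_a|\beta_a|s_at_a.$$

Define the *price* of an option with vector $v$ to be
$$\varphi(v)+\frac{\delta^2}{2}\sum_a|\beta_a|\cdot(\text{its label on link }a)^2,$$
again summing over the links at its bundle. By (2),
$$F-\text{total price}=F(0)-\frac{\delta^2}{2}\sum_a|\beta_a|(s_a-t_a)^2+O(\delta^3n^3).\tag{3}$$
For a small enough rational $\delta_0$, the error term has modulus at most $\delta^2/22$. Also, all probabilities lie in $[0,1]$ and all prices lie in $[-1/2,1/2]$.

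**Step 4: Realize the bundles by a matching.** For each bundle, create one terminal sub-task and one terminal LLM. Join them by internally disjoint paths of $2h-1$ edges, one path per option. The two sides have equal size, so actions are perfect matchings.

A perfect matching uses the $h$ odd edges of exactly one path, and the $h-1$ even edges of every other path. Put each option's probabilities on the odd edges of its path. Call the even edges *idle*. Every action uses the same number $I\le mhn^2$ of idle edges.

Add $N-mh$ isolated edges of probability $\mu_0$, and $I$ isolated *padding* edges. There are now $N'=N+2I$ sub-tasks. Read $s$, $\kappa$ and $\kappa'$ in (1) from the tables of $g_N$ and $g_{N'}$.

- If $s\ge I$, give probability one to all idle edges and to $s-I$ padding edges.
- If $s<I$, give probability one to $s$ padding edges.

All other idle and padding edges get probability zero. In every action these edges contribute exactly $s$ successes, so the reward is $\kappa F+\kappa'$.

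Give the first edge of each path the cost $1/2+\kappa\cdot\text{price}$, and give every other edge cost zero. Call an action good if it describes a clique. If a clique exists, (3) shows that the instance has gap $\gamma=\kappa\delta^2/22$.

Both $K$ and $1/\gamma$ are at most $f(\chi)n^{O(1)}$, with an exponent independent of $\chi$. If the reward were tractable, Lemma 3 would find a clique in randomized time $f'(\chi)n^{O(1)}$. Candidate cliques can be checked, so there are no false positives. This contradicts the Clique hypothesis. ∎

## Appendix C. Proofs of Theorems 3(b) and 4(b)

If $\nu$ has $s$ atoms and no other mass, then $g_\nu$ has order at most $s+1$, and Theorem 1 applies. Assume from now on that $\nu$ has infinite support.

A cardinality constraint cannot enforce bundles. We instead encode $n$ Boolean variables in $O(D)$ power sums of precision $2^{-O(n/D)}$.

**Step 1: A sparse source problem.** A *balanced system* has variables $\sigma_i\in\{\pm1\}$. Each equation sets a signed sum of at most four distinct variables to zero, and each variable occurs in at most three equations.

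There is a linear-size reduction from 3-SAT. First pass to not-all-equal 3-SAT in the standard way. Three signs are not all equal exactly when a fourth sign can make their sum zero. Then give each occurrence of a variable its own copy, and connect the copies by a path of equations $\sigma-\sigma'=0$.

By sparsification [18], rETH gives an $s_0>0$ such that balanced systems with $n$ variables have no randomized $O(2^{s_0n})$-time algorithm.

Let $n$ be large, let $1\le D\le\lceil\sqrt{n/\log n}\rceil$, and put $B=n/D$ and $J=5D$. Then $D\log n=O(B)$. Implied constants in Steps 2–4 are absolute.

**Step 2: Encode the equations in moments.** We construct $N=O(n)$ pairs of integers $1\le a_i\le n^6$ and $0\le x_i\le X=2^{O(B)}$. The first $n$ pairs correspond to the variables. Writing $I_s(\sigma)=\sum_{i\le N}\sigma_ix_ia_i^s$, we will have:

(i) every solution extends to signs with $I_s=0$ for all $0\le s<J$;

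(ii) if $I_s=0$ for all $0\le s<D$, the first $n$ signs are a solution.

Each equation shares variables with at most eight others. Color the equations with nine colors so that equations of one color share no variable. Put $h=\lfloor\log_5n\rfloor$ and split each color class into blocks of at most $Dh$ equations. There are at most $9+3n/(Dh)$ blocks. Give each block its own prime $p\in(n,n^2]$. The product $M$ of these primes is $2^{O(B)}$.

Within a block, give the equations distinct positions $(l,j)$ with $1\le l\le D$ and $0\le j<h$. Put
$$E_{p,l}(\sigma)=\sum_j5^j\cdot\big(\text{left side of equation }(l,j)\text{ in block }p\big).$$
Left sides have modulus at most four. So $|E_{p,l}|<p$, and $E_{p,l}=0$ exactly when all its equations hold.

If variable $i$ occurs with coefficient $\pm1$ at position $(l,j)$ of block $p$, require
$$a_i\equiv l,\qquad x_i\equiv\pm5^j\pmod p.$$
Require $x_i$ to be divisible by $2$ and by every other block prime. A variable occurs in at most three blocks, and once in each. The Chinese remainder theorem therefore gives $1\le a_i\le n^6$ and $0\le x_i<2M$.

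For every rational polynomial $A$ whose denominators are prime to $p$,
$$\sum_{i\le n}\sigma_ix_iA(a_i)\equiv\sum_{l\le D}A(l)E_{p,l}\pmod p.\tag{4}$$

Put $H=\lceil\log(2n^{6J+1})\rceil$. For each $l\le J$, add *slack* pairs with $a=l$ and $x=M,M,2M,4M,\dots,2^{H-1}M$. Their signed sums give every multiple of $2M$ of modulus at most $2^HM$. There are $O(D^2\log n)=O(n)$ slack pairs.

For (i), let $A_1,\dots,A_J$ be the Lagrange polynomials for the nodes $1,\dots,J$. They take integer values at integers, and their denominators are prime to each $p>J$. For a solution $\sigma$, (4) shows that
$$z_l=\sum_{i\le n}\sigma_ix_iA_l(a_i)$$
is a multiple of $2M$. Since $|A_l(a_i)|\le n^{6J}$, we have $|z_l|\le2^HM$. Choose the slack signs at node $l$ to give the sum $-z_l$. The identity $a^s=\sum_lA_l(a)l^s$ for $s<J$ then gives $I_s=0$.

For (ii), the slack terms vanish modulo $p$. So (4) gives $\sum_{l\le D}l^sE_{p,l}\equiv0$ for all $s<D$. This Vandermonde system is nonsingular modulo $p$. Hence every $E_{p,l}$ is divisible by $p$, and so is zero.

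**Step 3: Pass to success probabilities.** Let $\zeta$ be the largest power of $1/2$ such that
$$Z:=\zeta^D\le\frac1{4NXn^{7D}}.$$
Then $Z\ge2^{-O(B)}$ and $\zeta\le n^{-7}$. Put $\eta=\zeta/n^7$ and $\delta=Z^6$. Create $K=2N$ arms with
$$\mu_i=\eta(a_i+\delta x_i),\qquad\mu_{N+i}=\eta a_i.$$
All these probabilities are at most $\zeta$, and their sum is at most $1/4$.

For an $N$-subset $S$, let $\sigma_k=1$ if $k\in S$ and $\sigma_k=-1$ otherwise. Put $P_j=\sum_{k\le K}\sigma_k\mu_k^j$. Call $S$ good if its first $n$ signs solve the system.

For $0\le t\le1$ and $1\le a\le n^6$, the binomial theorem gives
$$|(a+t)^j-a^j|\le t\,n^{7j},\qquad|(a+t)^j-a^j-jta^{j-1}|\le t^2n^{7j}.\tag{5}$$

Given a solution, extend it by (i) and set $\sigma_{N+i}=-\sigma_i$. This defines an $N$-subset $S^*$. Apply the second bound in (5) for $j\le J$, and the first for $j>J$. Since $\delta X\le Z^5=\zeta^J$,
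$$\sum_{j\ge1}|P_j|\le N\delta X(\delta X+\zeta^J)\le Z^{10}\qquad\text{for }S^*.\tag{6}$$

If $S$ is not good, (ii) gives some $j\le D$ with $I_{j-1}\ne0$. Write
$$P_j/\eta^j=I+\delta jI_{j-1}+e,$$
where $I=\sum_i(\sigma_i+\sigma_{N+i})a_i^j$ is an integer. By (5),
$$|\delta jI_{j-1}+e|\le N\delta Xn^{7D}\le\tfrac12,\qquad|e|\le N\delta^2X^2n^{7D}\le\tfrac\delta2.$$
The first bound handles $I\ne0$, and the second handles $I=0$. In both cases,
$$|P_j|\ge\eta^D\delta/2\ge Z^8.\tag{7}$$

**Step 4: Choose the costs.** Define
$$U(z)=\prod_k(1-z\mu_k)^{1/2},\qquad f_S(z)=-\frac12\sum_k\sigma_k\ln(1-z\mu_k)=\sum_{j\ge1}\frac{P_j}{2j}z^j.$$
On $[0,1]$ we have $1/2\le U\le1$ and $|f_S|\le1/4$. Moreover,
$$r(S)=1-\int\prod_{k\in S}(1-z\mu_k)\,d\nu=1-\int Ue^{-f_S}\,d\nu.$$
Set $c_k=-\int U(z)\ln(1-z\mu_k)\,d\nu(z)\in[0,1]$. Then $\int Uf_S\,d\nu-c(S)$ does not depend on $S$. So for a constant $v$,
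$$r(S)-c(S)=v-\Psi(S),\qquad\Psi(S)=\int U\,(e^{-f_S}-1+f_S)\,d\nu.$$
Writing $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, we have $\frac18\|f_S\|_\nu^2\le\Psi(S)\le\|f_S\|_\nu^2$. By (6), $\Psi(S^*)\le Z^{20}$.

Let $\Gamma$ be the least constant such that every coefficient of every polynomial $A$ of degree at most $11D$ has modulus at most $\Gamma\|A\|_\nu$. It is finite because $\nu$ has infinite support.

For uniform $\nu$, we have $\Gamma\le(11D+1)8^{11D}$. Indeed, the orthonormal shifted Legendre polynomial of degree $j$ has coefficients of modulus at most $\sqrt{2j+1}\,8^j$, and Cauchy–Schwarz applies. Thus, for large $n$,
$$4D\Gamma\le n^{7D}\le1/Z$$
in both cases we need: fixed $D$ with arbitrary $\nu$, and arbitrary $D$ with uniform $\nu$.

Suppose $S$ is not good. Truncating $f_S$ at degree $11D$ changes it by at most $KZ^{11}\le Z^{10}$ on $[0,1]$. By (7), the truncation has a coefficient of modulus at least $Z^8/(2D)$. Hence
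$$\|f_S\|_\nu\ge2Z^9-Z^{10}\ge Z^9,\qquad\Psi(S)\ge Z^{18}/8.$$

Replace each $c_k$ by a dyadic rational in $[0,1]$ within $Z^{21}$ of it. This takes polynomial time. The integrand is analytic and bounded on $|z|\le2$, so $O(B)$ Taylor terms suffice. The required moments of $\nu$ follow from $\int(1-z)^w\,d\nu=1-g_\nu(w)$.

Each $c(S)$ changes by at most $Z^{20}$. If the system is satisfiable, the resulting instance therefore has gap
$$\gamma=Z^{19}\ge2^{-O(n/D)}.$$

**Step 5: Conclude.** If $g_\nu$ were tractable, Lemma 3 would solve balanced systems in time $2^{C'n/D}\mathrm{poly}(n)$, with $C'$ independent of $D$. A large fixed $D$ contradicts rETH. This proves Theorem 3(b).

For Theorem 4(b), take $\nu$ uniform and
$$D=\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad T=2^{\lfloor s_0n/(2a)\rfloor}.$$
Then $K=O(n)\le\log^2T$, and the costs and budgets have $o(\log T)$ bits. Also,
$$\gamma\ge2^{-O(\sqrt{n\log n})}\ge2^{-C\Lambda}$$
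for a constant $C$ depending only on $a$ and $s_0$. By Lemma 3, a learner with running time $T^a$ and loss at most $T2^{-C\Lambda}$ would solve balanced systems in time $2^{s_0n/2+o(n)}$. This contradicts rETH. ∎
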